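\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\err}{\operatorname{err}}

\title{What Four Queries Can See:\\ Testing Real-Valued Games for Visibility\\ on Every Multislice and on the Symmetric Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

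\begin{document}
\maketitle

\begin{abstract}
An anonymous audit of order $d$ reads a multichoice game through $d$ named players and a count of the levels held by the rest. Fried identified the \emph{visible space} spanned by such audits and, for $d=1$, showed that it is cut out by four-term identities. We prove that a few evaluations of a game reveal how far it is from this space. Draw a profile, choose $d+1$ random disjoint blocks of players, reshuffle the levels inside each block, and form the alternating sum of the $2^{d+1}$ resulting worths. For real-valued games with $n\ge2d+2$ players, and any exchangeable distribution of profiles, the probability that this sum is nonzero equals the Hamming distance to the visible space up to factors that depend on $d$ alone. Neither the number of players nor the number of levels enters. Equivalently, we obtain a $2^{d+1}$-query low-degree test for real functions on every multislice, however unbalanced, including the symmetric group. No nontrivial test that always accepts visible games uses fewer queries. The theorem extends to fields of characteristic greater than $2d$ when $n$ is large in terms of $d$. For $d=1$ it fails in characteristic $2$, because of a three-player chirality. For real games we also show that the mean square of the same sum is the squared norm of the blind projection, again up to factors depending only on $d$.
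\end{abstract}

\section{Introduction}

\subsection{The question}

A multichoice game gives a worth $v(x)$ to each profile $x\in\{0,\dots,m-1\}^n$ of participation levels. The usual linear values, power indices and attribution scores for these games treat the players symmetrically, and Fried \cite{Fried} computed what they can measure when pooled. Probes of order $d$ see the orthogonal projection of $v$ onto a \emph{visible space} $\mathcal V^{(d)}_{n,m}$ and miss its complement, the \emph{blind space}. Ordinary values are the case $d=1$. For $n\ge4$ their blind space is spanned by \emph{double-swap games}, which are supported on four profiles.

This leaves the user of a value with a question about the particular game at hand: is much of it being missed? The answer varies widely. The classical binary games examined in \cite{FriedBin} are nearly visible, and a random game is not. The values themselves cannot settle the matter, since they are unchanged by adding a blind game. Deciding visibility and evaluating the blind projection are among the open problems of \cite{Fried}.

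We study the question in the query model. Can one tell, from a number of evaluations independent of $n$ and $m$, whether a game is close to the visible space? An exact spanning theorem does not answer this. A game can satisfy almost every double-swap identity while differing from every visible game almost everywhere (Example~\ref{ex:two}).

The question also has a life outside game theory. The profiles with prescribed level counts form a \emph{multislice}, and a game is visible at order $d$ exactly when it has degree at most $d$ on each multislice. Two equally frequent levels give the balanced Boolean slice, and $n$ distinct levels give the symmetric group $S_n$. We are therefore asking for one low-degree test that works on all of these domains. For the balanced Boolean slice, a constant-query test in every degree was obtained in 2026 by Amireddy, Behera, Srinivasan, Sudan and Willumsgaard \cite{ABSSW}.

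\paragraph{Significance.}
First, our main theorem makes the characterization of visible games stable, at every order and with constants free of $n$ and $m$. Second, it gives what is to our knowledge the first constant-query low-degree test in Hamming distance for the symmetric group and for general multislices. On these domains two different functions of degree $d$ may differ on only about an $n^{-d}$ fraction of the points, so there is no constant radius of unique decoding on which to base an analysis. Third, a single trial uses the least possible number of queries. Table~\ref{tab:compare} places the result.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & domain & values & degree & queries\\
\midrule
\cite{BSS} & Boolean cube & any field & any $d$ & $2^{O(d)}$\\
\cite{DDGKS} & Boolean slices & $\mathbb F_2$ & $1$ & $O(1)$\\
\cite{ABSSW} & balanced Boolean slice & any abelian group & any $d$ & $\exp(d^{O(1)})$\\
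Thm~\ref{thm:main} & every multislice, and $S_n$ & characteristic $0$ or $>2d$ & any $d$ & $2^{d+1}$\\
\bottomrule
\end{tabular}
\caption{Low-degree tests in Hamming distance. The last row assumes $n\ge2d+2$ in characteristic $0$, and $n$ large in terms of $d$ otherwise.}
\label{tab:compare}
\end{table}

\subsection{Results}

The \emph{reshuffling test} of order $d$ (Definition~\ref{def:test}) draws a profile and $d+1$ disjoint blocks of players, with a random permutation of each block. It accepts if the mixed difference of the game along these permutations is zero. Items 1--3 concern real-valued games with $n\ge2d+2$.

\begin{enumerate}
\item \textbf{Stability} (Theorem~\ref{thm:main} and Corollary~\ref{cor:games}, \S\ref{sec:main}). On every multislice the rejection probability lies between $c_d$ and $2^{d+1}$ times the Hamming distance to degree $d$, where $c_d>0$ depends only on $d$. The same holds for whole games under any exchangeable distribution of profiles.
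\item \textbf{The size of the blind part} (Theorem~\ref{thm:l2}, \S\ref{sec:l2}). The mean square of the test statistic lies between $c'_d>0$ and $2^{d+1}$ times the squared norm of the blind projection.
\item \textbf{Queries} (Proposition~\ref{prop:query}, \S\ref{sec:query}). Visible games are distinguished from games at distance $\delta$ with $O_d(1/\delta)$ queries. A test that always accepts visible games needs $2^{d+1}$ queries to reject anything. By contrast, exact visibility of a game given by a circuit is coNP-complete.
\item \textbf{Other fields} (Theorem~\ref{thm:main} and Remark~\ref{rem:two}). Stability holds in every characteristic greater than $2d$, for $n$ large in terms of $d$. For $d=1$ the one excluded characteristic has a counterexample.
\end{enumerate}

\subsection{Four evaluations, concretely}

For $d=1$ the test splits the players into two halves and reshuffles each half, by permutations $\sigma$ and $\sigma'$. It checks
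\[
v(x)-v(x\sigma)-v(x\sigma')+v(x\sigma\sigma')=0 .
\]
A double swap is the special case in which $\sigma$ and $\sigma'$ are transpositions. The following example shows why whole blocks must move.

\begin{example}[two active players]\label{ex:two}
Consider the binary profiles with exactly two active players, so that a game is a function $v(ab)$ of a pair. The visible games are those of the form $u_a+u_b$. If the numbers $v(ab)$ are linearly independent over $\mathbb Q$, a visible game agrees with $v$ on at most $n$ of the $\binom n2$ pairs. Yet a random double swap detects this with probability only $4/\binom n2$, because each transposition has to move an active player.

The reshuffling test puts the two active players in different halves with probability about $1/2$. It then checks $v(ab)-v(a'b)-v(ab')+v(a'b')=0$ for random $a'$ and $b'$, and almost always rejects.
\end{example}

\subsection{Method, earlier work, and limits of the claims}

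The proof lowers the degree one step at a time. A set of disjoint swaps generates a Boolean cube of profiles. On most such cubes the game is close to a polynomial, whose top coefficients form a local table (\S\ref{sec:local}). An agreement theorem merges the local tables into one (\S\ref{sec:agree}). The remaining obstruction is the three-player chirality of \cite{Fried}, and a fourth player forces it to vanish (\S\ref{sec:chiral}). We then construct a function of degree $d$ with almost the same table, and subtract it (\S\ref{sec:integrate}). The worth of a profile involves about $n^d$ coefficients, so each step must control all the entries of a random table simultaneously.

\emph{Known.} The visible space and the exact theory come from \cite{Fried}. The only testing theorem we use is the cube test of Bafna, Srinivasan and Sudan \cite{BSS}. The plan of decoding on cubes and then gluing is due to David, Dinur, Goldenberg, Kindler and Shinkar \cite{DDGKS} in degree one, and to Dinur, Filmus and Harsha \cite{DFH} in higher degree on the biased cube. The work \cite{ABSSW} also reduces to the cube. Our Theorem~\ref{thm:agree} is the analogue for matchings of the agreement theorems of \cite{DS,DFH}, which we cannot quote because the members of a matching must be disjoint. Integrating a table from a random base point is the coning idea used for coboundary expansion \cite{Gromov}. Related tests on product domains appear in \cite{DG,BP,ASS}. Tests on the Boolean slice in the regime of low acceptance probability appear in \cite{KLMZ,LMRR}.

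\emph{New.} Our contributions are the two comparison theorems for the reshuffling test and the tools behind the first of them. These are a short second-moment proof of agreement for matchings, the stable removal of the chirality, and an integration procedure that handles collisions with the base points and arbitrary level counts.

We do not treat small characteristic or general abelian groups, so our theorem does not contain that of \cite{ABSSW}. We do not optimize $c_d$, and we say nothing about games that pass the test only rarely.

\section{The known foundations}\label{sec:known}

\emph{This section records the earlier results that the proofs rely on. None of it is new.}

The \emph{type} of a profile lists how many players hold each level. Let $X_\mu$ be the set of profiles of type $\mu$. An order-$d$ reading sums a game over a set
\begin{equation}\label{eq:reading}
\{x\in X_\mu:\ x_D=\boldsymbol\ell\},\qquad D\subseteq[n],\ |D|\le d,
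\end{equation}
and $\mathcal V^{(d)}_{n,m}$ is the span of the indicators of these sets. The ladder theorem of \cite{Fried} states that, in characteristic $0$, this span is the sum of the isotypic components of the Specht modules $S^\lambda$ with $\lambda_1\ge n-d$. The normalization $v(\mathbf 0)=0$ affects only the one-point class $\{\mathbf 0\}$, and we ignore it.

For a function $\varphi$ on $\{0,1\}^s$ and $J\subseteq[s]$, put $\Delta_J\varphi(z)=\varphi(z)-\varphi(z\oplus\mathbf 1_J)$. The distance between two functions is the fraction of points where they differ. Distinct multilinear polynomials of degree at most $d$ are at distance at least $2^{-d}$ on the cube.

\begin{theorem}[cube test \cite{BSS}]\label{thm:cube}
For every $d$ there is a constant $C$ with the following property. For every $s$ there is a distribution on tuples $(J_0,\dots,J_d)$ of disjoint subsets of $[s]$ such that every function $\varphi$ from $\{0,1\}^s$ to any field is within distance
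\[
C\cdot\Pr\bigl[\Delta_{J_0}\cdots\Delta_{J_d}\varphi(z)\ne0\bigr]
\]
of a polynomial of degree at most $d$. Here $z$ is uniform and independent of the tuple.
\end{theorem}

The test in \cite{BSS} is phrased as follows. It partitions the coordinates at random into $k=O(d)$ classes, restricts $\varphi$ to a uniformly random translate of the $k$-cube generated by flipping classes, and rejects if the restriction has degree above $d$. Its rejection probability is at least $2^{-O(d)}$ times the distance. When it rejects, one of the at most $4^k$ differences of order $d+1$ on the small cube is nonzero, and choosing one of these at random gives the form above. For $s\le k$ one takes the whole cube.

\section{Visible games and the reshuffling test}\label{sec:setup}

\emph{We define the test and show that the games which always pass are the visible ones. We then show that the test controls mixed differences along any other disjoint permutations.}

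Fix a field $\K$ and a type $\mu$ with $n$ players and any number of levels. Let $\mathcal P_d$ be the space of functions $X_\mu\to\K$ spanned by the indicators of the sets \eqref{eq:reading}. These are the sums of functions that each depend on at most $d$ players, and we say they have \emph{degree at most $d$}. Write $\dist_d(f)$ for the distance from $f$ to $\mathcal P_d$. For a permutation $\rho$ of the players, let $x\rho$ be the profile $i\mapsto x_{\rho(i)}$, and put
\[
\Delta_\rho f(x)=f(x)-f(x\rho).
\]
Call permutations \emph{disjoint} if no player is moved by two of them. Their difference operators then commute.

\begin{definition}\label{def:test}
The \emph{reshuffling test of order $d$} draws a uniform $x\in X_\mu$. Independently it draws uniformly random disjoint blocks $B_0,\dots,B_d$ of $\lfloor n/(d+1)\rfloor$ players each, and independent uniform permutations $\sigma_j$ of $B_j$. Its \emph{statistic} is $\Delta_{\sigma_0}\cdots\Delta_{\sigma_d}f(x)$. It rejects if the statistic is nonzero, and $\rej_d(f)$ is the probability that it does.
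\end{definition}

\begin{lemma}[exact version]\label{lem:exact}
If $f\in\mathcal P_d$, then $\Delta_{\rho_0}\cdots\Delta_{\rho_d}f=0$ for all disjoint $\rho_0,\dots,\rho_d$. Conversely, suppose $\K$ has characteristic $0$ and $n\ge2d+2$. If this identity holds for all disjoint transpositions, then $f\in\mathcal P_d$.
\end{lemma}

\begin{proof}
A function of at most $d$ players is unaffected by one of the $\rho_j$. For the converse we follow the argument given for $d=1$ in \cite{Fried}. The solutions of the identities form an $S_n$-module. By Young's rule \cite{Sagan}, $S^\lambda$ has a nonzero vector negated by $d+1$ given disjoint transpositions exactly when $\lambda\trianglelefteq(n-d-1,d+1)$, that is, when $\lambda_1<n-d$. Such a vector violates the identity. So all constituents of the solution module have $\lambda_1\ge n-d$, and the ladder theorem applies.
\end{proof}

For disjoint $\rho_0,\dots,\rho_d$, conjugate all of them by one uniform permutation and draw an independent uniform $x$. Let $\err_f(\rho_0,\dots,\rho_d)$ be the probability that the mixed difference of $f$ at $x$ along the conjugates is nonzero.

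\begin{lemma}[changing the moves]\label{lem:moves}
\emph{(i)} If $\rho_j=\rho'\rho''$, with both factors disjoint from the other $\rho_i$, then $\err_f(\rho_0,\dots,\rho_d)$ is at most the sum of the two errors obtained by replacing $\rho_j$ with $\rho'$ and with $\rho''$.

\emph{(ii)} If $n\ge2d+2$, then $\err_f(\rho_0,\dots,\rho_d)\le C\rej_d(f)$, with $C$ depending only on $d$.
\end{lemma}

\begin{proof}
For (i), apply $\Delta_{\rho'\rho''}g(x)=\Delta_{\rho'}g(x)+\Delta_{\rho''}g(x\rho')$ to the mixed difference $g$ along the other permutations. The profile $x\rho'$ is again uniform.

For (ii), put $b=\lfloor n/(d+1)\rfloor\ge2$. Every permutation is a product of two involutions of its support. Each of these splits into $O(d+1)$ involutions moving at most $b$ players. By (i) we may therefore assume that each $\rho_j$ moves at most $b$ players. Enlarge the supports to disjoint blocks $B_j$ of size $b$, and write $\rho_j=\sigma_j\cdot\sigma_j^{-1}\rho_j$ with independent uniform permutations $\sigma_j$ of $B_j$. Each factor is uniform on the permutations of $B_j$. Applying (i) in every position and averaging gives the bound $2^{d+1}\rej_d(f)$.
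\end{proof}

\section{The stability theorem}\label{sec:main}

\emph{Here we state the main result and reduce it to a single step that lowers the degree. Sections~\ref{sec:local} to~\ref{sec:integrate} carry out that step.}

\begin{theorem}[stability]\label{thm:main}
For every $d\ge0$ there are $c_d>0$ and $n_d$ with the following property. Suppose that $\K$ has characteristic $0$ and $n\ge2d+2$, or that $\K$ has characteristic greater than $2d$ and $n\ge n_d$. Then for every type $\mu$ with $n$ players and every $f:X_\mu\to\K$,
\[
c_d\,\dist_d(f)\ \le\ \rej_d(f)\ \le\ 2^{d+1}\dist_d(f).
\]
\end{theorem}

\begin{proposition}[descent]\label{prop:descent}
Let $d\ge1$, let $\K$ have characteristic $0$ or greater than $2d$, and let $n$ be large in terms of $d$. For every $f:X_\mu\to\K$ there is $P\in\mathcal P_d$ with $\rej_{d-1}(f-P)\le C\rej_d(f)$, where $C$ depends only on $d$.
\end{proposition}

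\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the $2^{d+1}$ queried profiles is uniform, so the upper bound follows from the first part of Lemma~\ref{lem:exact}. The test of order $0$ compares $f$ at two independent profiles, so $\dist_0(f)\le\rej_0(f)$. For $n\ge n_d$, the lower bound follows by applying Proposition~\ref{prop:descent} $d$ times.

In characteristic $0$ it remains to treat $2d+2\le n<n_d$. If $\dist_d(f)>0$, Lemma~\ref{lem:exact} shows that some outcome of the test rejects. Every outcome has probability bounded below in terms of $n_d$.
\end{proof}

A distribution $\pi$ on profiles is \emph{exchangeable} if it is invariant under permuting the players.

\begin{corollary}[whole games]\label{cor:games}
Let $n\ge2d+2$, let $m$ be arbitrary, and let $\pi$ be exchangeable. For a real game $v$ put $\delta=\min\{\pi(v\ne u):u\in\mathcal V^{(d)}_{n,m}\}$. The test started from $x\sim\pi$ rejects with probability between $c_d\delta$ and $2^{d+1}\delta$.
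\end{corollary}

\begin{proof}
The distribution $\pi$ is a mixture of uniform distributions on the classes $X_\mu$, and a visible game can be chosen separately on each class.
\end{proof}

\paragraph{Notation for the descent.}
Until the end of Section~\ref{sec:integrate} we assume the hypotheses of Proposition~\ref{prop:descent}. The letter $C$ denotes constants depending only on $d$, and
\[
\varepsilon=\rej_d(f),\qquad q=\lfloor n/(40d^2)\rfloor,\qquad r=dq .
\]

Take $n$ distinct \emph{tokens}, of which $\mu_\ell$ carry level $\ell$. An \emph{assignment} is a bijection $x$ from players to tokens. A uniform assignment gives a uniform profile, and we regard $f$ as a function of assignments. Let $\Gamma$ be the group that permutes players and tokens independently. Let $\Lambda\subseteq\Gamma$ consist of the token permutations that preserve levels, so that $f$ is $\Lambda$-invariant. When we call a random object uniform \emph{by symmetry}, we mean that its law is invariant under $\Gamma$, or under the stabilizer of the data conditioned on, and that it ranges over one orbit.

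A \emph{swap} is a quadruple $e=(a,b;\alpha,\beta)$ of two distinct players and two distinct tokens. It \emph{fits} $x$ if $x(a)=\alpha$ and $x(b)=\beta$. Objects made of players and tokens are \emph{disjoint} if they share no player and no token. An \emph{$s$-matching} is a set of $s$ disjoint swaps. For a matching $J$, let $\tau_J$ be the product of its transpositions $(a\,b)$. A union bound, using $4d\cdot 2r/(n/2)\le1/2$, gives the following.
\begin{equation}\label{eq:avoid}
\parbox{0.85\textwidth}{A uniform matching of at most $d$ swaps, drawn from at least $n/2$ players and $n/2$ tokens, avoids any given $2r$ players and $2r$ tokens with probability at least $1/2$.}
\end{equation}

A \emph{table} on a matching $S$ is a function from the $d$-element subsets of $S$ to $\K$. For a table $A$ and a tuple $J=(J_1,\dots,J_d)$ of disjoint subsets of $S$, put
\[
A[J]=\sum_{e_1\in J_1,\dots,e_d\in J_d}A(\{e_1,\dots,e_d\}),\qquad
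\Delta_Jf=\Delta_{\tau_{J_1}}\cdots\Delta_{\tau_{J_d}}f .
\]
A \emph{sample} of sizes $s_1,\dots,s_d$ is a uniformly random pair $(x,J)$ in which $J_1,\dots,J_d$ are disjoint matchings of these sizes that fit $x$. In a sample, $x$ is uniform and independent of the pairs of players. Finally, the \emph{majority} of a random value or table is the one taken with probability above $1/2$, or zero if there is none. Anything other than the majority has probability at most $1/2$.

\section{From the test to local tables}\label{sec:local}

\emph{A matching generates a cube of assignments. Decoding on that cube gives a table that predicts the mixed differences of $f$ of order $d$.}

\begin{lemma}[detection]\label{lem:detect}
Let $A$ be a nonzero table on $S$. Put each swap of $S$ independently into one of $J_1,\dots,J_d$ or into none, each with probability $1/(d+1)$. Then $A[J]\ne0$ with probability at least $(d+1)^{-d}$.
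\end{lemma}

\begin{proof}
Let $A(\{e_1,\dots,e_d\})\ne0$, and fix the choices for all other swaps. As each $e_j$ is put into $J_j$ or into none, $A[J]$ is a multilinear polynomial in $d$ bits with nonzero top coefficient. So at least one of the $(d+1)^d$ choices for $e_1,\dots,e_d$ gives a nonzero value.
\end{proof}

\begin{lemma}[local tables]\label{lem:local}
There is a $\Lambda$-invariant family of tables $F(S)$, one for each matching, such that the following hold for a uniform $s$-matching $S$ with $d\le s\le2r$.
\begin{enumerate}
\item[(a)] Let $x$ be a uniform assignment that $S$ fits, and let $J$ be a uniform tuple of disjoint subsets of $S$ of any given sizes. Then $\Pr[\Delta_Jf(x)\ne F(S)[J]]\le C\varepsilon$.
\item[(b)] For a uniform $t$-element subset $T\subseteq S$ with $t\ge d$, we have $\Pr[F(S)|_T\ne F(T)]\le C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the swaps of $S$ at random, and identify subsets of $S$ with points $z\in\{0,1\}^s$. Put $\varphi(z)=f(x\tau_z)$. By Theorem~\ref{thm:cube} and Lemma~\ref{lem:moves}, the expected distance from $\varphi$ to degree $d$ is at most $C\varepsilon$. Let $p$ be the unique polynomial of degree at most $d$ at distance less than $2^{-d-1}$ from $\varphi$, or zero if there is none. The expected distance between $\varphi$ and $p$ is still at most $C\varepsilon$.

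For fixed $z$, replace $x$ by $x\tau_z$ and interchange the two tokens in each swap of $z$. This preserves the law of $(S,x)$ and translates both $\varphi$ and $p$ by $z$. Hence $\Pr[\varphi(z)\ne p(z)]$ does not depend on $z$, and is at most $C\varepsilon$.

Let $F_x(S)(O)$ be $(-1)^d$ times the coefficient of $\prod_{e\in O}z_e$ in $p$. A monomial of $p$ survives the differences along $J_1,\dots,J_d$ only if it has exactly one variable in each $J_j$. The mixed difference of $p$ at $0$ is therefore $F_x(S)[J]$. A union bound over $2^d$ vertices proves (a) with $F_x(S)$ in place of $F(S)$.

Let $x'$ be an independent copy of $x$ given $S$. Then $x'=x\rho$, with $\rho$ a uniform permutation of the players outside $S$. Lemma~\ref{lem:moves}, applied to $\rho,\tau_{J_1},\dots,\tau_{J_d}$, gives $\Delta_Jf(x)=\Delta_Jf(x')$ except with probability $C\varepsilon$. So $F_x(S)[J]=F_{x'}(S)[J]$ except with probability $C\varepsilon$. This remains true for the random $J$ of Lemma~\ref{lem:detect}, which is a mixture over sizes. That lemma gives $\Pr[F_x(S)\ne F_{x'}(S)]\le C\varepsilon$.

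Define $F(S)$ as the majority of $F_x(S)$ over $x$. Then $\Pr[F_x(S)\ne F(S)]\le C\varepsilon$, which proves (a), and the construction is $\Lambda$-invariant. For (b), choose $J$ inside $T$ as in Lemma~\ref{lem:detect}. By (a), both $F(S)[J]$ and $F(T)[J]$ equal $\Delta_Jf(x)$ except with probability $C\varepsilon$. Apply Lemma~\ref{lem:detect} to $F(S)|_T-F(T)$.
\end{proof}

\section{From local tables to one table}\label{sec:agree}

\emph{We show that most local tables are restrictions of one global table. The conclusion concerns every entry of a local table at once, so a union bound over its entries is not available.}

\begin{theorem}[agreement for matchings]\label{thm:agree}
Suppose tables $F(S)$ satisfy Lemma~\ref{lem:local}(b) with the bound $\eta$, for all $d\le t\le s\le2r$. For a $d$-matching $O$, let $c(O)$ be the majority of $F(U)(O)$ over uniform $r$-matchings $U\supseteq O$. Then a uniform $2r$-matching $S$ satisfies $\Pr[F(S)\ne c|_S]\le C\eta$.
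\end{theorem}

\noindent\emph{Proof idea. Choose one wrong entry $O$ of $F(S)$, and connect $S$ to an independent matching containing $O$ by five inclusions. Choosing $O$ biases these inclusions. In each of them, however, $O$ is concealed among linearly many other swaps, which keeps the second moment of the bias bounded.}

\begin{lemma}[concealment]\label{lem:hide}
Fix at least $3n/4$ players and at least $3n/4$ tokens, and consider matchings on these. Let $h\ge0$ be a function of $d$-matchings. Suppose that for each matching $B$ with $0\le|B|\le d$, the average of $h$ over the $d$-matchings containing $B$ is at most $An^{|B|}$. Let $W$ be a uniform $r$-matching, and let $\bar h(W)$ be the average of $h$ over its $d$-element subsets. Then $\E\,\bar h^2\le CA\,\E h$.
\end{lemma}

\begin{proof}
We have $\E\,\bar h^2=\E[h(O)h(O')]$, where $O,O'$ are independent uniform $d$-element subsets of $W$. Fix $O$ and $B\subseteq O$. The event $O\cap O'=B$ has probability at most $(d/r)^{|B|}$. Given this event, $O'$ is uniform among the $d$-matchings that contain $B$ and are otherwise disjoint from $O$. By \eqref{eq:avoid}, these are at least half of those containing $B$. Thus
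\[
\E[h(O')\mid O]\le\sum_{B\subseteq O}(d/r)^{|B|}\cdot2An^{|B|}\le CA .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
Let $\delta=\Pr[F(S)\ne c|_S]$. For each $S$ in this event, fix an entry $O(S)$ at which the two tables differ.

Consider the following experiment. Draw a uniform $d$-matching $O$. Given $O$, independently draw a uniform $r$-matching $R$ and a uniform $(r-d)$-matching $R''$, each disjoint from $O$. They need not be disjoint from each other. Draw a uniform $(r-d)$-matching $R'$ disjoint from $O$, $R$ and $R''$. Draw a uniform $2r$-matching $S\supseteq R\cup O$, independently of $R',R''$ given $R,O$. Put $W=O\cup R'$ and $U=O\cup R''$. We obtain five inclusions, or \emph{links}:
\[
S\ \supseteq\ R\cup O\ \subseteq\ R\cup W\ \supseteq\ W\ \subseteq\ W\cup U\ \supseteq\ U .
\]
A link \emph{fails} if the table of the larger matching does not restrict to that of the smaller. By symmetry each link is a uniform nested pair, so it fails with probability at most $\eta$.

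Weight the experiment by $H=\binom{2r}{d}\mathbf 1[O=O(S)]$, with $H=0$ when $O(S)$ is undefined. Then $\E H=\delta$. Given $S$ and $O$, the matching $U$ is uniform among those containing $O$. If $H>0$, the definition of $c$ therefore gives $F(U)(O)\ne F(S)(O)$ with conditional probability at least $1/2$. All six matchings contain $O$, so
\begin{equation}\label{eq:links}
\delta/2\le\sum_{i=1}^5\E\bigl[H\cdot\mathbf 1[\text{link $i$ fails}]\bigr].
\end{equation}

\emph{Links 1 and 2.} These are determined by $S$, $T=R\cup O$ and $R'$. By symmetry, $R'$ is uniform among the matchings of its size disjoint from $T$, given $R$ and $O$. So given $(S,T,R')$, the set $O$ is a uniform $d$-element subset of $T$. The conditional mean of $H$ is then at most $\binom{2r}{d}/\binom{r+d}{d}\le2^d$. Each of these links contributes at most $2^d\eta$.

The other links do not involve $S$, so for them we may replace $H$ by $h_R(O)=\E[H\mid R,O]$. Condition on $R$, on $S$, and on $O\supseteq B$, where $|B|=i$. Then $O$ is uniform among $\binom{r-i}{d-i}$ subsets of $S\setminus R$, at most one of which is $O(S)$. Hence
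\begin{equation}\label{eq:spread}
\E[h_R(O)\mid R,\ O\supseteq B]\le\binom{2r}{d}\Big/\binom{r-i}{d-i}\le Cn^{i}.
\end{equation}

\emph{Links 3 and 4.} These are determined by $R$, $R''$ and $W$. Given $R$ and $R''$, the matching $W$ is uniform on the players and tokens they leave unused, and $O$ is a uniform $d$-element subset of $W$. By \eqref{eq:avoid}, requiring $O$ to avoid $R''$ at most doubles the bound \eqref{eq:spread}. Apply Lemma~\ref{lem:hide} given $R,R''$ and then average, to get $\E\,\bar h_R(W)^2\le C\delta$. By Cauchy--Schwarz, each of these links contributes at most $C\sqrt{\delta\eta}$.

\emph{Link 5.} Consider a second experiment. Draw independent uniform $r$-matchings $R$ and $U$. Given these, independently draw a uniform $d$-element subset $O\subseteq U$ and a uniform $(r-d)$-matching $R'$ disjoint from $R$ and $U$. By \eqref{eq:avoid}, $O$ is disjoint from $R$ with probability at least $1/2$. Conditioning on this recovers the original law of $(R,O,U,R')$.

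Set $h_R(O)=0$ when $O$ is not disjoint from $R$. In the second experiment \eqref{eq:spread} still holds and $\E h_R(O)\le\delta$, so Lemma~\ref{lem:hide} gives $\E\,\bar h_R(U)^2\le C\delta$. The link $U\cup R'\supseteq U$ is still a uniform nested pair, and it is independent of $O$ given $R,U$. By Cauchy--Schwarz, this link also contributes at most $C\sqrt{\delta\eta}$.

Now \eqref{eq:links} reads $\delta/2\le2^{d+1}\eta+C\sqrt{\delta\eta}$, which implies $\delta\le C\eta$.
\end{proof}

Apply the theorem to the tables of Lemma~\ref{lem:local}. The resulting $c$ is $\Lambda$-invariant, so it depends on tokens only through their levels. Every sample with all sizes at most $q$ extends to a uniform $2r$-matching that fits $x$, and hence satisfies
\begin{equation}\label{eq:predict}
\Pr\bigl[\Delta_Jf(x)\ne c[J]\bigr]\le C\varepsilon .
\end{equation}

\section{Removing the chirality}\label{sec:chiral}

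\emph{The table of a function of degree $d$ satisfies linear relations. We show that $c$ satisfies them nearly everywhere. The only possible defect is a chirality, which vanishes outside characteristic $2$.}

A \emph{triple} $(a,b,h;\alpha,\beta,\kappa)$ consists of three distinct players and three distinct tokens. An \emph{instance} consists of one triple and $d-1$ swaps, all disjoint. Suppressing those $d-1$ swaps from the notation, we say that the instance is \emph{violated} unless
\begin{equation}\label{eq:rel}
c(a,b;\alpha,\beta)=c(a,h;\alpha,\kappa)+c(b,h;\beta,\kappa)-c(a,h;\beta,\kappa)-c(b,h;\alpha,\kappa).
\end{equation}

\begin{lemma}[few violations]\label{lem:chiral}
Draw uniformly one list of $q$ triples and $d-1$ lists of $q$ swaps, all disjoint. With probability at least $1-C\varepsilon$, no instance formed from one member of each list is violated.
\end{lemma}

\begin{proof}
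Add to each triple a new random player and a new random token, keeping everything disjoint. Call the result a \emph{cell}; its four players and four tokens are numbered. A \emph{loop} is a bijection from four numbered players to four numbered tokens, followed by at most seven exchanges between ordered pairs of players that lead back to it. The number of loops is an absolute constant. Run inside a cell $Z$, a loop is a sequence of swaps. Let $L(Z,e_2,\dots,e_d)$ be the sum of $c(\{e,e_2,\dots,e_d\})$ over the swaps $e$ of this sequence.

\emph{Loop sums vanish.} Fix a loop. Draw a uniform $x$ that restricts to its starting bijection in every cell and is fitted by all the listed swaps. Choose independent uniform subsets $I_1,\dots,I_d$ of the $d$ lists. Run the loop simultaneously in all the cells of $I_1$. This gives assignments $x=x_0,x_1,\dots,x_k=x$, with $k\le7$.

At step $t$, let $J_1$ be the set of swaps being performed, and let $J_j=I_j$ for $j\ge2$. Given the sizes, $(x_{t-1},J)$ is a sample by symmetry. Moreover $\Delta_Jf(x_{t-1})=g(x_{t-1})-g(x_t)$, where $g=\Delta_{\tau_{I_2}}\cdots\Delta_{\tau_{I_d}}f$. These differences sum to zero over $t$. By \eqref{eq:predict}, except with probability $C\varepsilon$,
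\[
\sum_{Z\in I_1,\ e_2\in I_2,\ \dots,\ e_d\in I_d}L(Z,e_2,\dots,e_d)=0 .
\]
For fixed lists the left side is a multilinear polynomial of degree at most $d$ in the membership bits. If any of its coefficients is nonzero, it is nonzero with probability at least $2^{-d}$. So, except with probability $C\varepsilon$ over the lists, all the sums $L$ vanish for all loops.

\emph{Vanishing loop sums imply \eqref{eq:rel}.} Fix a cell and $e_2,\dots,e_d$. Any two of the $24$ bijections of the cell are joined by at most three exchanges. Let $\psi(y)$ be the sum of $c$ along a shortest path from $y$ to a fixed base bijection. Since all loop sums vanish,
\[
c(a,b;y(a),y(b))=\psi(y)-\psi(y\,(a\,b))
\]
for all $y$ and $a\ne b$. In particular, inside the cell $c$ changes sign when its two players are interchanged, and when its two tokens are interchanged.

Fix three players $a,b,h$ of the cell. For three of its tokens, let $\chi(\alpha,\beta,\kappa)$ be the alternating sum of $\psi$ over the six ways to give them to $a,b,h$, with sign $+$ for the stated order. Thus $\chi$ is alternating. Pair the six terms by exchanging the tokens of $a$ and $b$, or by exchanging the holders of $\alpha$ and $\beta$. The two pairings give
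\begin{align*}
\chi(\alpha,\beta,\kappa)&=c(a,b;\alpha,\beta)+c(a,b;\beta,\kappa)+c(a,b;\kappa,\alpha)\\
&=c(a,b;\alpha,\beta)+c(b,h;\alpha,\beta)+c(h,a;\alpha,\beta).
\end{align*}
The second expression does not involve $\kappa$. With $\gamma$ the fourth token, we get
\[
\chi(\alpha,\beta,\kappa)=\chi(\alpha,\beta,\gamma)=\chi(\beta,\gamma,\alpha)=\chi(\beta,\gamma,\kappa)=\chi(\kappa,\beta,\gamma)=\chi(\kappa,\beta,\alpha)=-\chi(\alpha,\beta,\kappa).
\]
The characteristic is not $2$, so both three-term sums vanish for all choices in the cell. The second gives $c(a,b;\alpha,\beta)=c(a,h;\alpha,\beta)-c(b,h;\alpha,\beta)$. Expanding each term on the right by the first gives \eqref{eq:rel}.
\end{proof}

\begin{remark}[characteristic two]\label{rem:two}
Let $f:S_n\to\mathbb F_2$ be the parity of a permutation. Each $\Delta_\rho f$ is constant, so $\rej_1(f)=0$. On each coset of $S_3$ a function of degree $1$ sums to $0$, whereas $f$ sums to $1$. Hence $\dist_1(f)\ge1/6$, and Theorem~\ref{thm:main} fails for $d=1$ in characteristic $2$.
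\end{remark}

We will need the conclusion of Lemma~\ref{lem:chiral} for lists whose members overlap.

\begin{lemma}[overlapping lists]\label{lem:overlap}
Let $\mathcal S_1$ be a family of triples and $\mathcal S_2,\dots,\mathcal S_d$ families of swaps, each of size at most $An$, where $A\ge1$. Let $g\in\Gamma$ be uniform. The probability that $g$ maps some instance in $\mathcal S_1\times\dots\times\mathcal S_d$ to a violated instance is at most $CA^d\varepsilon$.
\end{lemma}

\begin{proof}
Independently of $g$, choose random disjoint regions $Z_1,\dots,Z_d$, each with $\lfloor n/(2d)\rfloor$ players and as many tokens. A given instance has its $j$th member inside $Z_j$ for all $j$ with probability at least $1/C$. At the cost of a factor $C$, we may thus assume that the regions are fixed and that all members of $\mathcal S_j$ lie in $Z_j$.

Choose a family $\mathcal M_j$ of $q$ disjoint triples (for $j=1$) or swaps (for $j\ge2$) in $Z_j$. We replace $\mathcal S_j$ by $\mathcal M_j$, one index at a time. Condition on the values of $g$ on the other regions. The event in question now says that $g\mathcal S_j$ meets a certain fixed family $\mathcal B$. Let $p$ be the density of $\mathcal B$ among the triples or swaps on the unused players and tokens. The event has probability at most $\min(1,Anp)$.

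Let $N$ count the members of $g\mathcal M_j$ in $\mathcal B$. Two independent uniform triples or swaps on the unused elements are disjoint with probability at least $1/2$. Hence $\E N=qp$ and $\E N^2\le qp+2q^2p^2$, and the second moment inequality gives $\Pr[N>0]\ge\min(1,qp)/3$. The probability before the replacement is therefore at most $3An/q$ times the probability after it. After $d$ replacements we have the lists of Lemma~\ref{lem:chiral}.
\end{proof}

\section{From the table to a game}\label{sec:integrate}

\emph{Relation \eqref{eq:rel} expresses a swap through a reference player and a reference token, which suggests the coefficients of the function we want. The formula is unusable when the references are themselves being swapped. We therefore apply it $4d+1$ times with disjoint references, each time to the part of the table not yet accounted for.}

In this section $O=(e_1,\dots,e_d)$ denotes an ordered $d$-matching, with $e_j=(a_j,b_j;\alpha_j,\beta_j)$. A \emph{placement} is a sequence $(i_1,\gamma_1;\dots;i_d,\gamma_d)$ of $d$ distinct players paired with $d$ distinct tokens. For a function $w$ of placements, define $Dw(O)$ as a signed sum of $4^d$ values of $w$. In position $j$ the pair $(i_j,\gamma_j)$ runs over
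\[
(a_j,\alpha_j),\ (b_j,\beta_j)\ \text{ with sign }+,\qquad (a_j,\beta_j),\ (b_j,\alpha_j)\ \text{ with sign }-,
\]
and the signs are multiplied. Direct expansion shows that $Dw$ satisfies \eqref{eq:rel} in every position.

Choose distinct players $h_j^t$ and distinct tokens $\kappa_j^t$, for $1\le j\le d$ and $1\le t\le4d+1$. The elements with superscript $t$ form \emph{hub $t$}. Starting from $c_0=c$, define
\[
w_t(i_1,\gamma_1;\dots;i_d,\gamma_d)=c_{t-1}\bigl((i_1,h_1^t;\gamma_1,\kappa_1^t),\dots,(i_d,h_d^t;\gamma_d,\kappa_d^t)\bigr)
\]
if the placement is disjoint from hub $t$, and $w_t=0$ otherwise. Put $c_t=c_{t-1}-Dw_t$ and $w=\sum_tw_t$.

Given $O$, let $Y_j$ consist of the four elements of $e_j$ together with $h_j^t,\kappa_j^t$ for all $t$. An ordered $d$-matching \emph{lies over} $O$ if its $j$th member uses only elements of $Y_j$, for every $j$. An instance lies over $O$ if its $d$ members can be ordered so that the same holds. Call $O$ \emph{spoiled} if some instance over it is violated.

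\begin{lemma}[integration]\label{lem:integrate}
If $O$ is not spoiled, then $Dw(O)=c(O)$.
\end{lemma}

\begin{proof}
Every $c_t$ satisfies \eqref{eq:rel}, in every position, on the instances over $O$. We show by induction on $t$ that $c_t(O')=0$ for each $O'$ over $O$ that is disjoint from at least one of the hubs $1,\dots,t$. For $t=0$ there is nothing to prove.

Suppose $O'$ is disjoint from hub $t$. Apply \eqref{eq:rel} to $c_{t-1}$ in positions $1,\dots,d$ in turn, using $h_j^t,\kappa_j^t$ in position $j$. All the instances used lie over $O$. The result is $c_{t-1}(O')=Dw_t(O')$.

Suppose instead that $O'$ is disjoint from hub $s<t$. Then $c_{t-1}(O')=0$. Each term of $Dw_t(O')$ is either zero by definition or, up to sign, a value of $c_{t-1}$ at a matching over $O$ built from $O'$ and hub $t$. That matching is also disjoint from hub $s$, so the term vanishes. In both cases $c_t(O')=0$.

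Finally, $O$ has $4d$ elements, so it is disjoint from one of the $4d+1$ hubs. Thus $c_{4d+1}(O)=0$.
\end{proof}

The coefficients $w$ depend on tokens, whereas a game may depend only on levels. The next lemma allows us to average over tokens.

\begin{lemma}[changing tokens]\label{lem:tokens}
If $O$ is spoiled, then $gO$ is spoiled for at least a $1/C$ fraction of the elements $g\in\Lambda$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of hub tokens and $M=2(|Q|+2d)$. Call a level \emph{rare} if at most $M$ tokens carry it. Consider those $g$ that fix each token of $O$ with a rare level and send each other token of $O$ outside $Q$. Exposing the $2d$ images one at a time shows that these form a fraction at least $M^{-2d}$ of $\Lambda$.

Take such a $g$ and a violated instance over $O$, suitably ordered. In its $j$th member, apply $g$ to the tokens that belong to $e_j$. Keep the other tokens, which are of the form $\kappa_j^t$. The resulting tokens are distinct: $g$ is injective, a token with a rare level is unchanged, and any other token to which $g$ was applied lands outside $Q$. We obtain an instance over $gO$ with the same players and levels as before. Since $c$ is $\Lambda$-invariant, this instance is violated.
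\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Draw the hubs uniformly, and independently draw a uniform $r$-matching $S$. Consider the triples and swaps that use only hub elements and elements of a single swap of $S$. There are at most $Cn$ of them. Every instance over an ordered $d$-matching from $S$ is formed from them. The joint law of the hubs and $S$ is $\Gamma$-invariant, so Lemma~\ref{lem:overlap} shows that $S$ contains a spoiled $O$ with probability at most $C\varepsilon$. Fix hubs for which this bound holds over the choice of $S$.

Call $S$ \emph{good} if $gO$ is unspoiled for every ordered $d$-matching $O$ from $S$ and every $g\in\Lambda$. If $S$ is not good, Lemma~\ref{lem:tokens} shows that $gS$ contains a spoiled matching for at least a $1/C$ fraction of $g\in\Lambda$. Since $gS$ is again uniform, $S$ is good except with probability $C\varepsilon$.

For each level $\ell$, fix a pool of $\min(\mu_\ell,2d)$ tokens of that level. Define $\bar w$ at a placement by averaging $w$ over all ways to replace its tokens by distinct pool tokens of the same levels. Likewise, $D\bar w(O)$ is the average of $Dw$ over all such replacements of the $2d$ tokens of $O$, because a uniform replacement of these restricts to a uniform replacement of any $d$ of them. In both averages the number of terms is a product of positive integers at most $2d$, so it is invertible in $\K$. By Lemma~\ref{lem:integrate} and the $\Lambda$-invariance of $c$, we have $D\bar w(O)=c(O)$ for every $O$ from a good $S$.

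Define
\[
P(x)=\frac1{d!}\sum_{i_1,\dots,i_d\text{ distinct}}\bar w\bigl(i_1,x(i_1);\dots;i_d,x(i_d)\bigr).
\]
Each term depends only on the levels of $d$ players, so $P\in\mathcal P_d$. Let $(x,J)$ be a sample with all sizes at most $q$. A term of $P$ survives $\Delta_J$ only if exactly one of its players lies in each $J_j$. Collecting the surviving terms gives
\[
\Delta_JP(x)=\sum_{e_1\in J_1,\dots,e_d\in J_d}\ \frac1{d!}\sum_{\omega\in S_d}D\bar w(e_{\omega(1)},\dots,e_{\omega(d)}).
\]
The union of the $J_j$ extends to a uniform $r$-matching. When that matching is good, the right side equals $c[J]$. Together with \eqref{eq:predict}, this gives
\[
\err_{f-P}(\tau_1,\dots,\tau_d)\le C\varepsilon
\]
for all disjoint involutions $\tau_1,\dots,\tau_d$ with at most $q$ transpositions each.

Each of the $d$ permutations in the test of order $d-1$ is a product of at most $2\lceil n/(2q)\rceil\le C$ such involutions of its own block. Lemma~\ref{lem:moves}(i) now yields $\rej_{d-1}(f-P)\le C\varepsilon$.
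\end{proof}

\section{The size of the blind projection}\label{sec:l2}

\emph{Hamming distance counts the profiles at which a game must be changed. The same statistic also measures the size of the change, by a spectral argument given in Appendix~\ref{app:l2}.}

\begin{theorem}[mean square]\label{thm:l2}
For every $d$ there is $c'_d>0$ with the following property. Let $v$ be a real game with $n\ge2d+2$ players and any number of levels. Let $v^\perp$ be its orthogonal projection onto the order-$d$ blind space, and start the test from an exchangeable distribution $\pi$. Then
\[
c'_d\,\E_\pi\bigl[(v^\perp)^2\bigr]\ \le\ \E\bigl[(\Delta_{\sigma_0}\cdots\Delta_{\sigma_d}v(x))^2\bigr]\ \le\ 2^{d+1}\,\E_\pi\bigl[(v^\perp)^2\bigr].
\]
\end{theorem}

\section{Applications}\label{sec:applications}

\emph{We spell out the theorems in three settings. In each, worths are real and $n\ge2d+2$.}

\textbf{Graded attribution.} Suppose $|v|\le1$, and let $\beta$ be the mean square of the part of $v$ that all anonymous interaction indices of order at most $d$ miss. Average the squared statistic over $O_d(\eta^{-2})$ trials. By Theorem~\ref{thm:l2} and Hoeffding's inequality, the result lies between $c'_d\beta-\eta$ and $2^{d+1}\beta+\eta$ with probability at least $0.99$. The adequacy of an interaction order can thus be assessed before computing any index, at a cost independent of the number of features and of ablation strengths.

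\textbf{Committees of any size.} On the $k$-element subsets of $[n]$, with $1\le k<n$, degree $1$ means that the worth of a committee is a sum of individual weights. Theorem~\ref{thm:main} tests this with four queries per trial. It tests models with interactions among at most $d$ members with $2^{d+1}$ queries per trial. The constant is the same for all $k$.

\textbf{Rankings and assignments.} With $n$ distinct levels, degree $1$ means $f(x)=\sum_iw(i,x_i)$, the objective of a linear assignment problem. If a cost function on permutations passes the four-query test with probability $1-\varepsilon$, then it equals one such objective on all but an $O(\varepsilon)$ fraction of the permutations.

\section{The query-complexity reading}\label{sec:query}

\emph{Approximate visibility takes a constant number of queries, and a trial cannot be made shorter. Exact visibility is computationally hard even when a short description of the game is available.}

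\begin{proposition}[approximate and exact visibility]\label{prop:query}
Fix $d$, and consider real games with $n\ge2d+2$ players.
\begin{enumerate}
\item[(i)] Given samples from an exchangeable $\pi$, a test with $O_d(1/\delta)$ queries accepts every visible game, and rejects with probability at least $2/3$ every game at $\pi$-distance at least $\delta$ from $\mathcal V^{(d)}_{n,m}$.
\item[(ii)] A test that always accepts visible games and makes fewer than $2^{d+1}$ queries accepts every game.
\item[(iii)] For binary games with worths in $\{0,1\}$ computed by a Boolean circuit, deciding membership in $\mathcal V^{(d)}_{n,2}$ is coNP-complete.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Repeat the test of Corollary~\ref{cor:games}.

(ii) We use the classical support bound for null designs \cite{FP}. Suppose a nonzero function on profiles sums to zero over every set $\{x:x_D=\boldsymbol\ell\}$ with $|D|\le d$. Then its support has at least $2^{d+1}$ points. Indeed, the support contains two profiles that differ at some player. Restricting to either of the two levels of that player gives a nonzero function with the same property for $d-1$, and we induct down to the empty condition at $d=-1$.

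Blind games have this property, so no nonzero blind game is supported on fewer than $2^{d+1}$ profiles. By duality, any answers to fewer than $2^{d+1}$ queries agree with some visible game.

(iii) By Lemma~\ref{lem:exact}, a profile and $d+1$ transpositions certify that a game is not visible. For hardness, take a formula $\Phi(y)$, add $2d+2$ players, and put $v(x,y)=x_1x_3\cdots x_{2d+1}\Phi(y)$. If $\Phi$ is unsatisfiable then $v=0$. If $\Phi(y)=1$, the mixed difference along $(1\,2),(3\,4),\dots$ at $(1,0,\dots,1,0,y)$ equals $1$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

Anonymous values cannot report what they miss, but for real games with $n\ge2d+2$ a few direct evaluations can measure it up to a factor depending only on the order of the audit. Several questions remain. One is the correct growth of $1/c_d$. Another is small characteristic: Remark~\ref{rem:two} shows that further checks are needed there, and it is natural to ask whether adding checks for chirality gives a test over every abelian group. A third is the regime of low acceptance probability, which is studied for the Boolean slice in \cite{KLMZ,LMRR} and which our method does not reach. Finally, our construction of the nearby visible game uses the whole game. We do not know how many queries are needed to evaluate such a game at a single profile.

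\appendix

\section{Deferred proof}\label{app:l2}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
The projection acts separately on each class $X_\mu$, so it suffices to treat one class with the uniform distribution. Let $E_B$ be the operator that averages over the permutations of a block $B$. The operators of disjoint blocks are commuting orthogonal projections. For fixed blocks, the mean square of the statistic is $2^{d+1}\langle v,\prod_j(1-E_{B_j})v\rangle$. Averaging over the blocks gives a central element of the group algebra. It acts on $S^\lambda$ by the scalar
\[
\theta_\lambda=\frac1{N_\lambda}\operatorname{tr}_{S^\lambda}\prod_{j=0}^d(1-E_{B_j})\in[0,1],
\]
where $N_\lambda=\dim S^\lambda$. Put $k=n-\lambda_1$. By Lemma~\ref{lem:exact}, $\theta_\lambda=0$ for $k\le d$ and $\theta_\lambda>0$ for $k>d$. It remains to bound $\theta_\lambda$ below for $k>d$, and we may assume that $n$ is large in terms of $d$.

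Take the blocks to be consecutive intervals of length $b=\lfloor n/(d+1)\rfloor$, starting at $1$. A standard tableau has a \emph{descent in} $B$ if for some $i,i+1\in B$ the entry $i+1$ lies in a lower row than $i$. By Young's rule and standardization \cite{Sagan}, the trace of $\prod_{j\in I}E_{B_j}$ counts the standard tableaux of shape $\lambda$ with no descent in any $B_j$, $j\in I$. By inclusion--exclusion, $\theta_\lambda$ is the probability that a uniform standard tableau has a descent in every block.

Let $\nu$ be $\lambda$ without its first row, with column lengths $\nu'_j$. The hook length formula gives
\[
N_\lambda=\binom nk\frac{N_\nu}{\Pi},\qquad \Pi=\prod_{j=1}^{\lambda_1}\Bigl(1+\frac{\nu'_j}{\lambda_1-j+1}\Bigr)\ge1 .
\]

\emph{Large $k$.} The operators $E_{B_j}$ are conjugate, so all blocks have the same probability $p$ of containing no descent. For the first block this event says that $1,\dots,b$ lie in the first row. Hence $p=0$ if $\lambda_1<b$, and in any case
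\[
p\le\binom{n-b}{k}\frac{N_\nu}{N_\lambda}\le(1-b/n)^k\,\Pi\le e^{-k/(2d+2)}\,\Pi .
\]
If $k\le n/3$, only the indices $j\le k$ contribute to $\Pi$, and $\ln\Pi\le3k/n\le1$. Suppose $k>n/3$ and $\lambda_1\ge b$. The numbers $\nu'_j$ decrease in $j$ while $1/(\lambda_1-j+1)$ increases, so Chebyshev's sum inequality gives
\[
\ln\Pi\le(k/\lambda_1)(1+\ln n)\le(2d+2)(1+\ln n).
\]
Thus there is $k_0$, depending only on $d$, such that $p\le1/(2d+2)$ whenever $k>k_0$ and $n$ is large. Then $\theta_\lambda\ge1-(d+1)p\ge1/2$.

\emph{Bounded $k$.} Let $d<k\le k_0$. Consider the $k$-element sets $Q\subseteq\{k+1,\dots,n\}$ such that every block contains consecutive integers $i\notin Q$ and $i+1\in Q$. As $n\to\infty$, these form a fraction at least $(d+1)^{-(d+1)}-o(1)$ of all $k$-element subsets of $[n]$. For each such $Q$, put its complement in the first row and arrange $Q$ in the shape $\nu$ in any of the $N_\nu$ standard ways. The first row begins $1,\dots,k$, so the result is a standard tableau, and it has a descent in every block. Since $N_\lambda\le\binom nkN_\nu$, we get $\theta_\lambda\ge(d+1)^{-(d+1)}-o(1)$.
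\end{proof}

\end{document}
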